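# The Minimax Rate of Noisy Simplex-Structured Post-Nonlinear Mixture Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately latent components can be recovered from a finite, noisy post-nonlinear mixture. We observe $N$ points of the probability simplex through $M$ channels. Each channel applies an unknown linear functional, adds noise of relative level $\sigma$ with an unknown law, and passes the result through an arbitrary unknown monotone function. Existing finite-sample guarantees require smooth distortions, allow only a few channels, and have no matching lower bound. For a random mixing system, a fixed number $K\ge3$ of components, and all $K\le M\le N$ and $0\le\sigma\le1$, we show that the minimax error modulo an affine map is
$$\frac1{MN}+\sqrt{\frac{\sigma}{MN}}+\frac{\sigma}{\sqrt M}$$
up to logarithmic factors. Once $\sigma\ge1/N$, this is also the rate of an oracle that knows the mixing system and all distortions. For $\sigma\le M^{-1/2}$, the rate is attained in polynomial time by linear programming.

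## 1. Introduction

In a post-nonlinear mixture, every sensor distorts a linear mixture of latent components in its own unknown way. The model was first studied for independent components [4]. Yang *et al.* [2] and Lyu and Fu [1] showed that independence can be replaced by a simplex constraint, which is natural in hyperspectral unmixing and soft clustering.

Identifiability concerns unlimited noiseless data. In practice one needs to know what accuracy a given number of samples and channels can support, and whether an algorithm can reach it. Lyu and Fu [1] opened this question with a first finite-sample bound. Their analysis also suggests that additional channels may not help, because each brings another unknown function. We show that they do help, and we determine by how much.

**Contributions.**

- **Minimax Rate.** We give upper and lower bounds that match, up to logarithms, jointly in $M$, $N$ and $\sigma$. The distortions need no smoothness, and the noise laws are unknown.
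- **Rigidity of Near Ties.** We prove that pairs of samples that are almost tied in some channel determine the whole configuration. Consequently, every nondegenerate exact fit of noiseless data has error $\widetilde O(1/(MN))$.
- **Linear Programming Algorithm.** We give a polynomial-time method with no tuning parameters that attains the minimax rate whenever $\sigma\le M^{-1/2}$.

**Notation.** We put $d=K-1$ and $L=\log N$. The Euclidean norm is $|\cdot|$, $a_+=\max(a,0)$, and $\Pi_x$ is the projector onto $x^\perp$. The symbol $\operatorname{av}$ denotes an average over the indicated indices. For points indexed by samples, $z_{ij}=z_i-z_j$. The matrix $R(X)$ replaces each entry of $X$ by its rank within its row, divided by $N$. Constants $c,C>0$ may depend on $K$ and on the laws in Assumptions 1–2. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in $M$, $\sigma$, the distortions and the noise laws.

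## 2. Background

### 2.1 Noisy Simplex-Constrained Post-Nonlinear Mixtures

We observe $X\in\mathbb R^{M\times N}$ with
$$x_{mi}=g_m(a_m^\top s_i+v_{mi}),\qquad s_i\in\varDelta_K=\{s\ge0:\mathbf 1^\top s=1\}.\tag{1}$$
The rows $a_m^\top$ of $A$ are unknown, and each $g_m$ is an unknown strictly monotone function. This is one of the two noisy models examined numerically in [1].

Let $z_i\in\mathbb R^d$ be affine coordinates of $s_i$ with mean zero and identity covariance. They lie in a simplex $\Omega$. Let $\varrho_m>0$ be the standard deviation of $a_m^\top s_i$ given $a_m$. Then
$$a_m^\top s_i+v_{mi}=a_m^\top\mathbb E s_i+\varrho_m(w_m^\top z_i+e_{mi}),\qquad|w_m|=1 .$$
We call $w_m$ the *direction* of channel $m$, and $e_{mi}=v_{mi}/\varrho_m$ its relative noise.

An estimate consists of $N$ points $\hat s_i$ in a $d$-dimensional affine space. Its error is
$$\operatorname{err}=\min_{T\text{ affine}}\ \operatorname{av}_i|T\hat s_i-s_i|.$$
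The affine ambiguity also remains after nonlinearity removal in [1,2], where it is resolved by linear unmixing. Replacing $s_i$ by $z_i$ changes the error by at most a constant factor.

### 2.2 Prior Work

The criterion of [1,2] seeks invertible $f_m$ with $\sum_mf_m(x_m)=1$. Lyu and Fu [1] proved that it forces twice differentiable compositions $h_m=f_m\circ g_m$ to be affine when $3\le K\le M\le K(K-1)/2$. For larger $M$ it has spurious solutions, and they suggest processing groups of $K$ channels. With four bounded derivatives, they bound $\mathbb E|h''|^2$ by $O(N^{-1/4})$. The follow-up [3] removes the simplex constraint and obtains the same exponent. These bounds concern curvature rather than latent error, and they place fewer assumptions on the sampling law than we do.

Fitting a low-rank matrix to row-wise orderings goes back to Kruskal and Shepard [5]. Rates for distance-based ordinal embedding appear in [6,7]. Arias-Castro, Berenfeld and Kane [8] prove consistency for the related internal unfolding problem and note the absence of error rates. Ganti, Balzano and Willett [9] predict entries of a low-rank matrix under one common Lipschitz link.

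### 2.3 Remaining Challenges

*Optimal accuracy.* The analyses in [1,3] give no lower bound and show no gain from additional channels.

*Noise.* Through an arbitrary $g_m$, small noise can become arbitrarily large. Perturbation arguments on the data therefore do not apply.

*Computation.* The algorithms in [1–3] solve nonconvex problems without global guarantees.

## 3. Sample Complexity Analysis

### 3.1 Main Result

Throughout, $K\ge3$ is fixed, $K\le M\le N$, and $0\le\sigma\le1$.

**Assumption 1 (Latent Components).** The $z_i$ are i.i.d. with a density $p$ that is Lipschitz and bounded away from zero on $\Omega$.

**Assumption 2 (Mixing System).** The rows of $A$ are i.i.d. and independent of the $z_i$. Their direction has a Lipschitz density on the sphere that is bounded away from zero.

**Assumption 3 (Noise).** The $e_{mi}$ are independent of each other, of $A$ and of the $z_i$. Their law may depend on $m$ but not on $i$. They satisfy $\mathbb P(|e_{mi}|>t)\le2e^{-t^2/(2\sigma^2)}$, and vanish if $\sigma=0$.

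Assumption 2 covers i.i.d. Gaussian entries and i.i.d. entries uniform on $[0,1]$. All three assumptions are in force from now on. Define
$$\lambda=\frac1{MN}+\sqrt{\frac\sigma{MN}}+\frac\sigma{\sqrt M}.$$

**Theorem 1 (Minimax Rate).** *There is an estimator that uses only $R(X)$ and satisfies $\operatorname{err}\le2L^7\lambda$ with probability $1-o(1)$, for all strictly monotone distortions. Under Gaussian noise, every estimator has $\operatorname{err}\ge c\lambda$ with probability at least $1/2$ for some distortions.*

The theorem follows from Theorems 2–4 below. It describes three regimes.

| Noise level | Minimax error, up to logarithms |
|---|---|
| $\sigma\le1/(MN)$ | $1/(MN)$ |
| $1/(MN)\le\sigma\le1/N$ | $\sqrt{\sigma/(MN)}$ |
| $1/N\le\sigma\le1$ | $\sigma/\sqrt M$ |

The last rate is that of least squares with $A$ and all $g_m$ known.

### 3.2 A Rank-Matching Criterion

Fix $\kappa_0>0$ with $\kappa_0^2$ below the smallest eigenvalue of $\mathbb E[ss^\top]$. Constants may depend on $\kappa_0$. Consider
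$$\underset{\hat A,\hat S}{\text{minimize}}\ \ \|R(X)-R(\hat A\hat S)\|_F\quad\text{subject to}\quad\hat s_i\in\varDelta_K,\quad\sigma_{\min}(\hat S)\ge\kappa_0\sqrt N,\tag{2}$$
where the rows of $\hat A\hat S$ must have no ties. The objective vanishes exactly when strictly increasing functions $f_m$ turn the data into the linear mixture $\hat A\hat S$. With noise, (2) is a latent-variable analogue of the rank estimators in [10].

**Theorem 2 (Nonlinearity Removal).** *With probability $1-o(1)$, every solution of (2) satisfies*
$$\operatorname{err}\le\frac{L^4}{MN}\ \text{ if }\sigma=0,\qquad\operatorname{err}\le L^4\Big(\frac\sigma{\sqrt M}+\frac1M\Big)\ \text{ if }0<\sigma\le1 .$$

The proof is in Appendix C.

### 3.3 Rigidity of Near Ties

One ranking locates a sample only to within about $1/N$. Over all channels, however, a sample is within $\delta$ of a tie about $MN\delta$ times. The difficulty is that its partners and the directions are unknown too, so they might all move together. We show that they cannot.

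Put
$$t_{mij}=w_m^\top z_{ij},\qquad y^\circ_{mij}=\operatorname{sign}t_{mij},\qquad y_{mij}=\operatorname{sign}(x_{mi}-x_{mj}),\qquad1_\tau=1\{|t_{mij}|\le\tau\}.$$
Fix a symmetric Lipschitz weight with $0<\omega(z,z')\le C|z-z'|^2$ for $z\ne z'$ in $\Omega$. For an array $\phi_{mij}$, define
$$\langle\phi\rangle=\delta^{-1}\operatorname{av}_{m,i,j}\ \omega(z_i,z_j)\,1_\delta\,\phi_{mij}.$$
A perturbation $\theta$ consists of vectors $\Delta_i\in\mathbb R^d$ and $b_m\perp w_m$. Its size and its first-order effect on a comparison are
$$\|\theta\|=\operatorname{av}_i|\Delta_i|+\operatorname{av}_m|b_m|,\qquad r_{mij}=w_m^\top\Delta_{ij}+b_m^\top z_{ij}.$$

**Proposition 1 (Near-Tie Inequality).** *Let $M\ge L^2$ and $L^3/(MN)\le\delta\le1/L$. With probability $1-o(1)$, every $\theta$ satisfies*
$$\|\theta\|\le C\big\langle(-y^\circ r)_+\big\rangle+C\big\|\operatorname{av}_i\Delta_i(1,z_i^\top)\big\|.\tag{3}$$

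The last term accounts for affine maps. The proof is in Appendix B. It first reduces one-sided constraints to two-sided ones, in the spirit of equilibrium stresses for tensegrities [12]. It then compares the sparse graph of near ties with a dense graph, as in spectral sparsification [13].

### 3.4 Lower Bound

**Theorem 3 (Lower Bound).** *Let $e_{mi}\sim\mathcal N(0,\sigma^2)$. For every estimator, even one that knows $A$, $p$ and $\sigma$, there are smooth strictly increasing distortions for which $\mathbb P(\operatorname{err}\ge c\lambda)\ge1/2$.*

The estimator is not required to be rank-based. The proof is in Appendix E.

## 4. Algorithm Design

### 4.1 Challenge: A Bilinear, Combinatorial Criterion

Problem (2) is combinatorial, and Theorem 2 is not sharp for small positive $\sigma$. We therefore use a hinge loss on comparisons, as in linear programming methods for preference data [11]. A comparison is bilinear in the unknowns. If all unknowns are first located to within $\widetilde O(\sigma+1/N)$, linearization costs only $\widetilde O(\sigma^2+N^{-2})$.

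### 4.2 Proposed: Four Rounds of Linear Programs

Write $R=R(X)$ and $J=\lceil L^2\rceil$, and define
$$\hat\omega_{ij}=\sum_{k\le K}(R_{ki}-R_{kj})^2,\qquad\ell_{mij}(t)=\hat\omega_{ij}(-y_{mij}t)_+ .$$
The weights suppress very close pairs, whose noisy comparisons would bias the estimate.

1. **Pilot.** Using only the first $K$ channels, minimize $\operatorname{av}_i|\sum_{k\le K}f_k(x_{ki})-1|$ over monotone $f_k$ with $|f_k|\le L$. Require the sample covariance of $f_1(x_{1i})$ and $R_{1i}$ to equal one. Put $z_i^0=(f_k(x_{ki}))_{k\le d}$. If $M<K+J^2$, return $z^0$.
2. **Directions.** For each $m>K$, put $n_m=\operatorname{av}_{i,j}y_{mij}z^0_{ij}$. Let $w_m^1$ minimize $\sum_{i,j}\ell_{mij}(w^\top z^0_{ij})$ subject to $n_m^\top w=1$.
3. **Samples.** Fix $J$ disjoint groups of $J$ channels with $m>K$. For each $i$ and each group, minimize $\sum_{m\in\text{group}}\sum_j\ell_{mij}(w_m^{1\top}(z-z_j^0))$ over $z$. Let $z_i^1$ be the coordinatewise median of the $J$ minimizers.
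4. **Joint refinement.** Return the points $\hat z_i$ from a minimizer of
$$\sum_{m>K}\sum_{i,j}\ell_{mij}\big(w_m^{1\top}\hat z_{ij}+(\hat w_m-w_m^1)^\top z^1_{ij}\big)$$
subject to $n_m^\top\hat w_m=1$ and $\sum_i(\hat z_i-z_i^1)(1,z_i^{1\top})=0$.

Step 1 consists of $2^K$ linear programs, one for each choice of increasing or decreasing $f_k$. All other problems are linear programs of polynomial size.

**Theorem 4 (Polynomial-Time Recovery).** *With probability $1-o(1)$, the output satisfies $\operatorname{err}\le L^7(\lambda+\sigma^2)$.*

The proof is in Appendix D.

**Proof of Theorem 1:** If $\sigma\le M^{-1/2}$, then $\sigma^2\le\lambda$ and Theorem 4 applies. Otherwise $1/M\le\sigma/\sqrt M$ and Theorem 2 applies. The lower bound is Theorem 3. $\square$

## 5. Conclusions

We determined the minimax error of post-nonlinear mixture learning, up to logarithms, for all $K\le M\le N$ and $0\le\sigma\le1$. Additional channels reduce the error in every noise regime. For $\sigma\ge1/N$, unknown distortions cost at most logarithmic factors.

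Several limitations remain. For $\sigma>M^{-1/2}$, the optimal estimator given here is a global search, and we do not know a polynomial-time substitute. The constants are not explicit in $K$, and the powers of $L$ are not optimized. The case $M>N$ and noise added after the distortion are not treated.

## Appendix A. Useful Lemmas

Reversing a channel only changes signs in our procedures, so we take every $g_m$ to be increasing. In Appendices A–D we condition on the event
$$\max_{m,i}|e_{mi}|\le\bar\sigma:=4\sigma\sqrt L .$$
It has probability $1-o(1)$, and conditioning on it preserves the independence and identical distribution in Assumption 3.

Let $P$ and $P_N$ be the law and the empirical law of the $z_i$. A *double wedge* is a set on which two affine functions have different signs. By the relative Vapnik–Chervonenkis inequalities [14], with probability $1-O(N^{-3})$,
$$\tfrac12P(E)-CL/N\le P_N(E)\le2P(E)+CL/N\tag{4}$$
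for all slabs and double wedges $E$. In particular, a slab of width $s$ contains at most $C(Ns+L)$ samples. The same inequalities hold for the directions, with $L/M$ in place of $L/N$.

For a random direction $w$, $0<\tau\le|x|$ and $k\in\{1,2\}$,
$$\mathbb P(|w^\top x|\le\tau)\le\frac{C\tau}{|x|},\qquad\mathbb E\big[1\{|w^\top x|\le\tau\}\,|w^\top v|^k\big]\ge\frac{c\tau}{|x|}|\Pi_xv|^k.\tag{5}$$
For the second bound, compare with the uniform law and average over the reflection in $x^\perp$.

For Lipschitz $\phi$, put
$$Q_\phi(x)=\int(\phi\,\omega)(z,z-x)\,p(z)p(z-x)\,dz.$$
This function has compact support. It is Lipschitz because $\|p(\cdot-x)-p\|_1\le C|x|$.

The *node averages* of an array $X_{mij}$ are $\operatorname{av}_{m,j}X_{mij}$ for each $i$, and $\operatorname{av}_{i,j}X_{mij}$ for each $m$. Define
$$\Gamma(\tau)=\tau\sqrt{L/M}+L\sqrt{\tau/(MN)}+L^2/(MN).$$

**Lemma 1.** *Let $M\ge L^2$ and $0<\tau\le1$. Each statement below holds at all nodes with probability $1-O(N^{-3})$.*

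*(a) Let $X_{mij}$ be a fixed function of $(w_m,z_i,z_j,e_{mi},e_{mj})$ with $|X_{mij}|\le|z_{ij}|1_\tau$. Its two kinds of node averages are within $C\Gamma(\tau)$ of their conditional means, given all $z_j$ and given $w_m$ respectively. These means are $O(\tau)$.*

*(b) For a fixed Lipschitz $\psi(w_m,z_i,z_j)$, the node averages of $\omega\psi y^\circ1_\tau$ are $O(\tau^2+\Gamma(\tau))$. So are those of $\omega\psi(y-y^\circ)$ when $\tau=2\bar\sigma$.*

*(c) If $\tau=o(1)$ and $\Gamma(\tau)=o(\tau)$, then for all $v$ and all $b\perp w_m$,*
$$\operatorname{av}_{m,j}\omega1_\tau(-y^\circ w_m^\top v)_+\ge c\tau|v|,\qquad\operatorname{av}_{i,j}\omega1_\tau(-y^\circ b^\top z_{ij})_+\ge c\tau|b|.$$

**Proof:** (a) Fix $i$ and condition on samples satisfying (4). The sums $Y_m=\sum_jX_{mij}$ are independent. They satisfy $|Y_m|\le C(N\tau+L)$ and, by (5), $\mathbb E|Y_m|\le CN\tau$. Bernstein's inequality gives the claim.

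Now fix $m$ and $w_m$, and reveal the pairs $(z_j,e_{mj})$ in order. Put $Y_j=\sum_{i<j}(X_{mij}+X_{mji})$. Stop once a slab of width $2\tau$ contains more than $C(N\tau+L)$ revealed points; this never happens on (4). Before stopping, $|Y_j|\le C(N\tau+L)$ and $\mathbb E[|Y_j|\mid\text{past}]\le CN\tau$. Freedman's inequality gives
$$\Big|\sum_j\big(Y_j-\mathbb E[Y_j\mid\text{past}]\big)\Big|\le CN\sqrt{\tau(N\tau+L)L}+C(N\tau+L)L .$$
The sum of the conditional means is a sum of independent functions of the $(z_i,e_{mi})$, each bounded by $CN\tau$. By Hoeffding's inequality it deviates from its mean by at most $CN\tau\sqrt{NL}$. Divide by $N^2$ and use $M\le N$.

(b) The difference $e_{mi}-e_{mj}$ is symmetric. After averaging over the noise, both arrays therefore have the form $\omega\psi G_m(t_{mij})$, with $G_m$ odd, bounded and supported in $[-\tau,\tau]$.

At a sample node, reflect $w_m$ in $z_{ij}^\perp$. This negates $G_m$ and moves $w_m$ by at most $2\tau/|z_{ij}|$. The mean is thus at most $C\omega\tau^2/|z_{ij}|^2\le C\tau^2$ in absolute value. At a channel node, reflect $x$ in $w_m^\perp$ in the integral $\int G_m(w_m^\top x)Q_\psi(x)\,dx$. This again gives $O(\tau^2)$. Now apply (a).

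(c) By (4), half of the $z_j$ are at distance at least $c$ from the line $z_i+\mathbb Rv$. For these $j$, $\omega\ge c$ and $|\Pi_{z_{ij}}v|\ge c|v|$. By (5), the conditional mean of $\operatorname{av}_{m,j}\omega1_\tau(w_m^\top v)^2$ is at least $c\tau|v|^2$.

Since $Q_1\ge c$ on a fixed annulus, the conditional mean of $\operatorname{av}_{i,j}\omega1_\tau(b^\top z_{ij})^2$ is at least $c\tau|b|^2$. Apply (a) to the entries of both quadratic forms. Boundedness of $w_m$ and $z_{ij}$ turns these bounds into lower bounds for absolute values. Finish with $2(-y^\circ a)_+=|a|-y^\circ a$ and (b). $\square$

Call $(w_1,\dots,w_K)$ *regular* if any $d$ of these vectors are independent and each $w_k^\top z$ takes distinct values at the vertices of $\Omega$. This holds almost surely. Write $\sum_kc_kw_k=0$ with $c_1=1$; all $c_k$ are then nonzero. Put $u_{ki}=w_k^\top z_i$.

**Lemma 2.** *Fix a regular tuple. With probability $1-O(N^{-3})$, for all monotone $h_k:\mathbb R\to[-1,1]$ there are $\alpha,\beta_1,\dots,\beta_K$ such that*
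$$\sum_k\operatorname{av}_i|h_k(u_{ki})-\alpha c_ku_{ki}-\beta_k|\le C\operatorname{av}_i\Big|\sum_kh_k(u_{ki})\Big|+\frac{CL}N .$$
*The constants are uniform on compact sets of regular tuples.*

**Proof:** *Population inequality.* Put $\Phi(z)=\sum_kh_k(w_k^\top z)$. For $k\ge2$, choose $v_k\perp w_k$ with $w_1^\top v_k=1$. Differencing $\Phi$ with steps $tv_2,\dots,tv_K$ leaves the $d$th difference of $h_1$ with step $t$.

Whitney's inequality [15] bounds the $L^1$ distance on an interval from polynomials of degree less than $d$ by a constant times the largest $L^1$ norm of a $d$th difference. Hence every ball $B\subset\Omega$ of radius $s$ yields such a polynomial $q_B$ with
$$s^{d-1}\|h_1-q_B\|_{L^1(I_B)}\le C\|\Phi\|_{L^1(B)}.$$
Here $I_B$ has length $cs$ and is centered at the projection of the center of $B$.

We join these estimates by a standard chain of balls. Place the origin at the vertex minimizing $w_1^\top z$, fix an interior ball $B_0$, and put $B_j=\vartheta^jB_0$. Choose $\vartheta<1$ so that consecutive intervals $I_j$ overlap in at least half their length. The balls have bounded overlap, so $a_j=\|\Phi\|_{L^1(B_j)}$ satisfies $\sum_ja_j\le CP|\Phi|$. Equivalence of norms on polynomials gives
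$$\vartheta^{j(d-1)}\|q_{j+1}-q_j\|_{L^1(0,\,\sup I_j)}\le C(a_j+a_{j+1}).$$
On $(0,\sup I_0]$,
$$|h_1-q_0|\le\sum_j\big(|h_1-q_j|1_{I_j}+|q_{j+1}-q_j|1_{(0,\,\sup I_j]}\big).$$
Integrate against the density of $w_1^\top z$, which is at most $Cu^{d-1}$ at $u$. Repeating the argument toward the maximizing vertex gives $P|h_1-q_0|\le CP|\Phi|$.

The same holds for each $h_k$. By finite dimensionality, the resulting polynomials are within $CP|\Phi|$ of an exact solution of $\sum_kq_k(w_k^\top z)=0$. The matrices $w_kw_k^\top$ are independent, because $w_K$ has at least two nonzero coordinates in the basis $w_1,\dots,w_d$. Taking Hessians shows that exact solutions have the form $q_k(u)=\alpha c_ku+\beta_k$ with $\sum_k\beta_k=0$. Thus $G_k=h_k-\alpha c_ku-\beta_k$ satisfies
$$\sum_kP|G_k|\le C_0P\Big|\sum_kG_k\Big|,\qquad\sum_kG_k=\Phi.\tag{6}$$
In particular $|\alpha|\le C$, so the $G_k$ have bounded total variation on the relevant ranges.

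*Sampling.* Divide the range of each $w_k^\top z$ into $n=\lfloor c'N/L\rfloor$ intervals of equal probability. For small $c'$, each contains at most $2N/n$ samples. There are therefore step functions $\bar G_k$ on these intervals with $(P+P_N)|G_k-\bar G_k|\le C/n$.

Consider the functions $|\sum_k\bar G_k|$ with $\sum_kP|\bar G_k|\le1$. They are bounded by $n$ and have variance at most $n$. Before taking absolute values, they lie in the convex hull of the $2Kn$ functions $\pm n1_{\text{interval}}$. Symmetrization, contraction and Talagrand's inequality [16] bound the supremum of $|P_N-P|$ over this class by $C\sqrt{nL/N}$. This is at most $1/(2C_0)$ for small $c'$. With $E=\sum_kP|\bar G_k|$, (6) gives
$$E\le C_0P_N|\Phi|+E/2+C/n .$$
Finally, $\sum_kP_N|G_k|\le2E+C/n$. All constants used are locally uniform in the regular tuple. $\square$

## Appendix B. Proof of Proposition 1

Here $\Gamma(\delta)=o(\delta)$. By Lemma 1(a), nonnegative numbers attached to samples or channels satisfy
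$$\langle\phi_i\rangle\le C\operatorname{av}_i\phi_i,\qquad\langle\phi_m\rangle\le C\operatorname{av}_m\phi_m.\tag{7}$$
The expression $\langle y^\circ r\rangle$ is linear in $\theta$, and Lemma 1(b) bounds its coefficients. Hence
$$\langle|r|\rangle\le2\langle(-y^\circ r)_+\rangle+o(1)\|\theta\|.\tag{8}$$
Normalize $\|\theta\|=1$. Below, $\eta>0$ is small and fixed, and only constants written $C_\eta$ depend on it.

### B.1 From Sparse to Dense Comparisons

Let $\chi\ge0$ be a nonzero Lipschitz function supported in $[1/2,1]$. Put
$$\chi_\eta(x)=\eta^{-d}\chi(|x|/\eta),\qquad W^m_{ij}=\frac{\eta\,\chi_\eta(z_{ij})}{N\delta}1_\delta,\qquad\mathcal S=\frac1N\sum_{i,j}\operatorname{av}_mW^m_{ij}|w_m^\top\Delta_{ij}|.$$
By (5), Lemma 1(a) and the uniform law of large numbers, $\sum_j\operatorname{av}_mW^m_{ij}\le C$ for each $i$. Its conditional mean obeys the same bound, and $N^{-1}\sum_{i,j}W^m_{ij}\le C$ for each $m$. On the support of $W^m$ we have $|b_m^\top z_{ij}|\le\eta|b_m|$. Also $\chi_\eta\le C_\eta\omega$. Therefore
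$$\mathcal S\le C_\eta\langle|r|\rangle+C\eta.\tag{9}$$

Partition the sphere into finitely many sets $U$ of diameter at most $\eta$, and pick $w_U\in U$. Let $W^U=\operatorname{av}_m1\{w_m\in U\}W^m$. Given the samples, its graph Laplacian is a sum of independent positive semidefinite matrices. By (4), each has norm at most
$$C_\eta\Big(\frac1M+\frac L{MN\delta}\Big)\le\frac{C_\eta}{L^2}.$$
The mean of the sum has norm at most $C$. By the matrix Bernstein inequality [17], the Laplacian is within $o(1)$ of its mean in operator norm.

Testing on an indicator shows that the weight of every cut $(I,I^c)$ is within $o(1)|I|$ of its mean. Integrate over the level sets of the positive and negative parts of $f\in\mathbb R^N$. This gives, for all $f$,
$$\Big|\sum_{i,j}(W^U_{ij}-\mathbb EW^U_{ij})|f_i-f_j|\Big|\le o(1)\sum_i|f_i|.$$
Apply this with $f_i=w_U^\top\Delta_i$. Replacing a direction in $U$ by $w_U$, and back again under the expectation, costs $C\eta$ in total. Combining (5) and (9), we obtain
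$$\operatorname{av}_{i,j}\chi_\eta(z_{ij})|\Pi_{z_{ij}}\Delta_{ij}|\le C_\eta\langle|r|\rangle+C\eta.\tag{10}$$

### B.2 A Lipschitz Approximation

Define
$$H(z)=\int\chi_\eta(z-z')\Pi_{z-z'}\,p(z')\,dz',\qquad F_\eta(z)=H(z)^{-1}\operatorname{av}_j\chi_\eta(z-z_j)\Pi_{z-z_j}\Delta_j .$$
Since $d\ge2$ and $\Omega$ satisfies an interior cone condition, $H\succeq cI$ on $\Omega$. The supremum and the Lipschitz constant of $F_\eta$ are thus at most $C_\eta$. The empirical version of $H$ converges uniformly to $H$, so (10) gives
$$\operatorname{av}_i|\Delta_i-F_\eta(z_i)|\le C_\eta\langle|r|\rangle+C\eta.\tag{11}$$

Define measures on $\Omega^2$ by
$$\mu_m(\phi)=\delta^{-1}\operatorname{av}_{i,j}\omega1_\delta\,\phi(z_i,z_j),\qquad\mu_w(\phi)=2\int_{w^\perp}Q_\phi.$$
Lemma 1(a) and a finite net show that $\max_m|\mu_m(\phi)-\mu_{w_m}(\phi)|=o(1)$, uniformly on bounded Lipschitz families. For $F\in L^1(P;\mathbb R^d)$, put
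$$\Psi(F)=\mathbb E_w\min_{b\perp w}\int\big|w^\top(F(z)-F(z'))+b^\top(z-z')\big|\,d\mu_w .$$
The marginals of $\mu_w$ have bounded densities, so $\Psi$ is a continuous seminorm.

Consider the same minimum for $F_\eta$ with $\mu_m$ in place of $\mu_w$. By (7) and (11), its average over $m$ is at most $C_\eta\langle|r|\rangle+C\eta$. By Lemma 1(c), its minimizer has $|b|\le C_\eta$, so $\mu_m$ may be replaced by $\mu_{w_m}$ at cost $o(1)$. Hoeffding's inequality over the directions, on a finite net of the possible $F_\eta$, then gives
$$\Psi(F_\eta)\le C_\eta\langle|r|\rangle+C\eta.\tag{12}$$

### B.3 The Kernel of $\Psi$

Suppose $\Psi(F)=0$. For almost every $w$, there is a $b$ such that $w^\top F(z)+b^\top z$ is almost everywhere a function of $w^\top z$.

For a test function $\varphi$ supported in the interior of $\Omega$, put $B(v,v')=\int F\,\partial_v\partial_{v'}\varphi\,dz$. Then $w^\top B(v,v')=0$ whenever $v\perp w$. This holds for almost every $w$, and by continuity for all $w$. Since $B$ is symmetric, $B(v,v')\in\mathbb Rv\cap\mathbb Rv'$. So $B$ vanishes on independent pairs, and hence everywhere. It follows that $F$ is affine.

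### B.4 Putting Together

Let $k_N\to\infty$ slowly enough. With probability $1-o(1)$, (11) and (12) then hold for all normalized $\theta$ and all small $\eta=1/k$ with $k\le k_N$. We also require (7), (8), Lemma 1(c), and that $P_N$ is within $o(1)$ of $P$ in bounded Lipschitz distance.

Suppose that no constant makes (3) true on these events for all large $N$. Then there is a sequence of configurations with $N\to\infty$ and $\|\theta\|=1$ along which both terms on the right of (3) tend to zero. By (8), $\langle|r|\rangle\to0$.

By the Arzelà–Ascoli theorem and a diagonal argument, each $F_{1/k}$ converges uniformly along a subsequence to some $F^{(k)}$. From (11) and (12),
$$\|F^{(k)}-F^{(k')}\|_{L^1(P)}\le C/k+C/k',\qquad\Psi(F^{(k)})\le C/k .$$
Thus $F^{(k)}\to F$ in $L^1$ with $\Psi(F)=0$, and $F$ is affine. The last term of (3) tends to zero, so $\int F(z)(1,z^\top)\,dP=0$. Hence $F=0$.

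Now (11) gives $\operatorname{av}_i|\Delta_i|\to0$. Then (7) and Lemma 1(c) give $\operatorname{av}_m|b_m|\to0$. This contradicts $\|\theta\|=1$. $\square$

## Appendix C. Proof of Theorem 2

We may assume that the claimed bound is at most 2, since it is otherwise trivial. In particular, $M\ge L^2$ if $\sigma>0$. The true factors are feasible with probability $1-o(1)$.

Write a solution as bounded points $\hat z_i\in\mathbb R^d$ and unit directions $\hat w_m$. Call a comparison *discordant* if $y^\circ_{mij}\hat w_m^\top\hat z_{ij}<0$. Let $D_m$ and $D^i$ be the discordant fractions at channel $m$ and sample $i$.

### C.1 Few Comparisons Are Discordant

We show that $\operatorname{av}_mD_m\le D$, where
$$D=0\ \text{ if }\sigma=0,\qquad D=CL\big(\sigma/\sqrt M+1/N\big)\ \text{ if }\sigma>0 .$$
The first case is immediate. For the second, condition on $A$ and on samples satisfying (4). Let $R$, $R^\circ$ and $\hat R$ be the observed, noiseless and fitted rank matrices, and let $\bar R=\mathbb ER$. All rank matrices have the same norm. Writing a dot for the Frobenius inner product, optimality gives
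$$\bar R\cdot(R^\circ-\hat R)\le(R-\bar R)\cdot(\hat R-R^\circ).\tag{13}$$

*Right side.* For a fixed matrix $B$, changing $e_{mi}$ changes $R\cdot B$ by at most
$$N^{-1}\sum_{j:\,|t_{mij}|\le2\bar\sigma}|B_{mi}-B_{mj}|.$$
By (4), the squares of these bounds sum to at most $C(\bar\sigma+L/N)^2\|B\|_F^2$.

Warren's theorem [18] says that $n$ quadratics in $k\le n$ variables have at most $(8en/k)^k$ strict sign patterns. There are therefore at most $e^{CNL}$ candidates for $\hat R$. By McDiarmid's inequality and a union bound, the right side of (13) is at most
$$C(\bar\sigma+L/N)\sqrt{NL}\,\|\hat R-R^\circ\|_F .$$

*Left side.* Fix $m$. Let $p_m$ be the density of $w_m^\top z$, and let $\xi$ be the difference of two independent noise variables of this channel. By symmetry and pigeonholing, each of $[0,1/2]$ and $[-1/2,0]$ contains $\xi$ with probability at least $c$.

By the Brunn–Minkowski inequality, $p_m$ is comparable to the $(d-1)$th power of a concave function on an interval of length at least 2. Shifting toward the midpoint of that interval shows that $\mathbb Ep_m(u+\xi)\ge cp_m(u)$. Hence, for $u_{mi}>u_{mj}$, (4) gives
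$$\bar R_{mi}-\bar R_{mj}\ge\mathbb E_\xi P_N\{u_{mj}+\xi\le w_m^\top z<u_{mi}+\xi\}-\frac2N\ge c(R^\circ_{mi}-R^\circ_{mj})-\frac{CL}N .$$

The left side of (13) equals $N^{-1}\sum(\bar R_{mi}-\bar R_{mj})$, summed over discordant comparisons with $u_{mi}>u_{mj}$. The same sum with $R^\circ$ in place of $\bar R$ equals $\frac12\|\hat R-R^\circ\|_F^2$. The number of inversions of a permutation is at most its total displacement [19], so the sum has at most $N\sum_{m,i}|\hat R_{mi}-R^\circ_{mi}|$ terms.

With $\zeta=\|\hat R-R^\circ\|_F/\sqrt{MN}$, (13) becomes
$$c\zeta^2\le C\zeta L/N+C\zeta(\bar\sigma+L/N)\sqrt{L/M}.$$
Since $\operatorname{av}_mD_m\le2\zeta$, the claim follows.

### C.2 Coarse Alignment

If $\sigma=0$, use the first $K$ channels. Otherwise, split the channels into blocks of $K$. With probability $1-o(1)$, a third of the blocks lie in a fixed compact set of regular tuples and satisfy Lemma 2. One of them has $\sum_kD_k\le CD$; use that block.

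Choose a relation $\sum_k\hat c_k\hat w_k=0$ with $\max_k|\hat c_k|=1$, and put $f_{ki}=\hat c_k\hat w_k^\top\hat z_i$. These numbers are bounded, sum to zero over $k$, and are monotone functions of $\hat R_{ki}$.

If $n$ samples cross a rank threshold upward, then $n$ cross it downward, which creates $n^2$ inversions. Evaluating the same monotone functions at $R^\circ_{ki}$ therefore changes them by at most $C\sqrt D$ on average. Lemma 2 gives
$$\operatorname{av}_i|f_{ki}-\alpha c_ku_{ki}-\beta_k|\le C(\sqrt D+L/N)=o(1).$$
For an index with $|\hat c_k|=1$, the constraint on $\sigma_{\min}(\hat S)$ keeps $f_{k\cdot}$ away from the constants. Thus $|\alpha|\ge c$. Solving for $z_i$ gives a bounded affine map $T$ with
$$\operatorname{av}_i|T\hat z_i-z_i|\le C(\sqrt D+L/N).$$
This proves the theorem when $\sigma=0$ and $M<L^2$. The spare factor $L$ in the statement absorbs the almost surely finite constant of Lemma 2.

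The map $T$ is invertible, since the $z_i$ are not concentrated near a hyperplane. Apply it to the solution. Then apply an affine map $o(1)$-close to the identity so that $\Delta_i=\hat z_i-z_i$ satisfies $\operatorname{av}_i\Delta_i(1,z_i^\top)=0$. Transform and renormalize the $\hat w_m$ accordingly. Now $|\Delta_i|\le C$ and $E:=\operatorname{av}_i|\Delta_i|=o(1)$.

### C.3 Errors at Single Nodes

Put $\nu_m=|\hat w_m-w_m|$. We claim that
$$\nu_m\le C(D_m+E+L/N),\qquad|\Delta_i|\le C(D^i+D+E+L/M).\tag{14}$$

For the first bound, apply (4) to double wedges through the samples lying in a fixed interior ball. The signs of $w_m^\top z_{ij}$ and $\hat w_m^\top z_{ij}$ differ for a fraction at least $c\nu_m-CL/N$ of pairs. Replacing $z$ by $\hat z$ changes the second sign only if $|\hat w_m^\top z_{ij}|\le2\max(|\Delta_i|,|\Delta_j|)$. By (4), this affects a fraction at most $C(E+L/N)$.

For the second bound, keep the $j$ for which $z_j$ is at distance at least $c$ from the line through $z_i$ and $\hat z_i$. These are at least half of the samples. For each of them, the vectors $z_i-z_j$ and $\hat z_i-z_j$ make an angle at least $c|\Delta_i|$. Their signs thus differ in a fraction at least $c|\Delta_i|-CL/M$ of the channels. Replacing $(w_m,z_j)$ by $(\hat w_m,\hat z_j)$ matters only if $|w_m^\top(\hat z_i-z_j)|\le\max(C\nu_m,2|\Delta_j|)$. By (4) for samples and for directions, this affects a fraction at most $C(\operatorname{av}_m\nu_m+E+L/M)$. This proves (14).

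### C.4 Putting Together

Apply Proposition 1 with $\omega=|z-z'|^2$, $b_m=\Pi_{w_m}\hat w_m$ and $\delta=LD+L^3/(MN)$. We have
$$\hat w_m^\top\hat z_{ij}=(w_m^\top\hat w_m)t_{mij}+r_{mij}+(\hat w_m-w_m)^\top\Delta_{ij}.$$
By (14), a near tie that is not discordant satisfies
$$(-y^\circ r)_+\le\delta+CD_m+o(1)(|\Delta_i|+|\Delta_j|).$$
A discordant one satisfies
$$|r|\le C(D^i+D^j+D_m)+C(D+E+L/M).$$
The discordant near ties have total $\langle\cdot\rangle$-mass at most $CD/\delta\le C/L$. Using (7), we get
$$\|\theta\|\le C\delta+o(1)\|\theta\|+C\frac D\delta\cdot\frac LM .$$
The last term vanishes when $\sigma=0$ and is at most $C/M$ otherwise. Both claims follow. $\square$

## Appendix D. Proof of Theorem 4

Condition on the regular tuple $w_1,\dots,w_K$, and let constants depend on it. We prove the bound with $CL^6$ in place of $L^7$; the theorem then follows by dominated convergence. Channel averages now run over $m>K$. Put
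$$\varepsilon=L^2(\sigma+1/N),\qquad\gamma=\varepsilon+\sqrt{L/N},\qquad\delta=L^5(\lambda+\sigma^2).$$
We may assume $\delta\le2/L^2$, since the claim is otherwise trivial. As $M\le N$, we have $\varepsilon^2\le2\delta/L$.

### D.1 The Weights

Let $F_k$ be the distribution function of $w_k^\top z$, and take
$$\omega(z,z')=\sum_{k\le K}\big(F_k(w_k^\top z)-F_k(w_k^\top z')\big)^2 .$$
This weight is admissible in Section 3.3. The Dvoretzky–Kiefer–Wolfowitz inequality gives $R_{ki}=F_k(u_{ki})+O(\gamma)$, and (4) gives $|R_{ki}-R_{kj}|\le C(|z_{ij}|+\varepsilon)$. Hence
$$|\hat\omega_{ij}-\omega(z_i,z_j)|\le C\gamma(|z_{ij}|+\varepsilon).\tag{15}$$
Suppose $\tau\ge\varepsilon^2$ and $\Gamma(\tau)=O(\tau)$. By Lemma 1(a) and (4), the node averages of $|\hat\omega-\omega|1_\tau$ are then $o(\tau)$. At the scales used below, (7), Lemma 1(c) and Proposition 1 therefore remain valid with $\hat\omega$.

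### D.2 Step 1

For a suitable $\alpha_0\in[c,C]$, the values $\alpha_0c_k(u_{ki}+e_{ki})+1/K$ are feasible and have objective at most $C\bar\sigma$.

A minimizer has the form $h_k(u_{ki}+e_{ki})$ with $h_k$ monotone and $|h_k|\le L$. Integrating (4) against $|dh_k|$ shows that deleting $e_{ki}$ changes these values by at most $CL(\bar\sigma+L/N)\le C\varepsilon$ on average. After a shift and rescaling, Lemma 2 gives
$$\operatorname{av}_i|f_k(x_{ki})-\alpha c_ku_{ki}-\beta_k|\le C\varepsilon .$$
The covariance constraint forces $\alpha\in[c,C]$. After an affine change of coordinates that is bounded and has bounded inverse,
$$\operatorname{av}_i|\Delta^0_i|\le C\varepsilon,\qquad\Delta_i^0=z_i^0-z_i .$$
If $M<K+J^2$, then $\varepsilon\le CL^6\lambda$ and we are done. Otherwise we continue in the new coordinates. The remaining linear programs are affine equivariant, and the change affects the bound for the median only by a constant.

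### D.3 Steps 2 and 3

Put $\kappa(w)=1/\mathbb E|w^\top(z-z')|$, a positive Lipschitz function on the sphere. Hoeffding's inequality for U-statistics gives
$$|n_m|\le C,\qquad\kappa_m:=1/(n_m^\top w_m)=\kappa(w_m)+O(\gamma).$$
Thus $\kappa_mw_m$ is feasible in Step 2, and every $b'\perp n_m$ satisfies $|b'|\le C|\Pi_{w_m}b'|$.

In either step, let $\bar t$ be the argument of the loss at the true value, and $\bar t+r'$ its argument at a minimizer. We will single out *bad* comparisons so that all others satisfy $y=y^\circ=\operatorname{sign}\bar t$ and $|\bar t|\le C|t|$. Then, for any $\tau$,
$$(-y(\bar t+r'))_+-(-y\bar t)_+\ \ge\ \begin{cases}-|r'|&\text{if the comparison is bad},\\ 1_\tau\big[(-y^\circ r')_+-C\tau\big]&\text{otherwise.}\end{cases}\tag{16}$$
Take $\tau=C_1\varepsilon$ with $C_1$ large.

*Step 2.* Declare a comparison bad if $|t|\le2(|\Delta_i^0|+|\Delta_j^0|+\bar\sigma)$. By (4), the bad fraction in every channel is at most $C\varepsilon$. Let $b'=w_m^1-\kappa_mw_m$ and $b=\Pi_{w_m}b'$. Then $r'=b'^\top z^0_{ij}$ satisfies $|r'|\le C|b|(1+|\Delta_i^0|+|\Delta_j^0|)$. On near ties that are not bad, $r'=b^\top z_{ij}+O(\tau|b|)$. Optimality, (16) and Lemma 1(c) give
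$$0\ge(c\tau-C\tau^2-C\varepsilon)|b|-C\tau^2 .$$
Hence $|w_m^1-\kappa_mw_m|\le C\varepsilon$ for all $m$.

*Step 3.* Here $\bar t=\kappa_mt+O(\varepsilon+|\Delta_j^0|)$. Declare a comparison bad if $|t|\le C(\varepsilon+|\Delta_j^0|)$. Condition on the samples and the first $K$ channels, which determine $\Delta^0$ and $\hat\omega$. By (5) and $\hat\omega_{ij}\le C(|z_{ij}|+\varepsilon)$, the weighted bad fraction for a given sample and group has mean at most $C\varepsilon$. By Markov's inequality it is at most $10C\varepsilon$ with probability at least $0.9$, independently across groups. With probability $1-Ne^{-cJ}$, this holds in a majority of the groups for every $i$.

Lemma 1(c) applies to each group, because $J\ge L^2$ and $\tau\ge L^2/N$. For a group in the majority, (16) shows that the displacement $v$ of its minimizer from $z_i$ satisfies
$$0\ge(c\tau-C\varepsilon)|v|-C\tau^2 .$$
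Taking medians gives $\max_i|z_i^1-z_i|\le C\varepsilon$.

### D.4 Step 4

Change coordinates once more, by the least-squares affine map from $z^1$ to $z$. It is within $C\varepsilon$ of the identity, so all preceding bounds persist, with $\kappa_m$ recomputed. The point $(\kappa_mw_m,z_i)$ is now feasible. There the argument of the loss is
$$\bar t=\kappa_mt+(\kappa_mw_m-w_m^1)^\top(z^1_{ij}-z_{ij})=\kappa_mt+O(\varepsilon^2).$$

For a minimizer, put $\Delta_i=\hat z_i-z_i$, $b_m'=\hat w_m-\kappa_mw_m$ and $b_m=\Pi_{w_m}b_m'/\kappa(w_m)$. Then $|b_m'|\le C|b_m|$, and the last constraint gives $\|\operatorname{av}_i\Delta_i(1,z_i^\top)\|\le C\varepsilon\|\theta\|$. The argument of the loss is $\bar t+r'$, where
$$r'=\kappa(w_m)w_m^\top\Delta_{ij}+b_m'^\top z_{ij}+O(\gamma)(|\Delta_i|+|\Delta_j|+|b_m|).\tag{17}$$

The noise enters linearly, through the identity
$$(-y(\bar t+r'))_+-(-y\bar t)_+=\big[(-y^\circ(\bar t+r'))_+-(-y^\circ\bar t)_+\big]-\tfrac12(y-y^\circ)r' .$$

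Since $\varepsilon^2=o(\delta)$, the bracket is at least $1_\delta[(-y^\circ r')_+-C\delta]$. On near ties, (17) gives $r'=\kappa(w_m)r+o(1)(|\Delta_i|+|\Delta_j|+|b_m|)$. By Proposition 1 and (7), the $\hat\omega$-weighted average of the bracket is at least $c\delta\|\theta\|-C\delta^2$.

For the noise term, note that $y\ne y^\circ$ only if $|t|\le2\bar\sigma$. Apply Lemma 1(b) to the two main terms of (17). Apply Lemma 1(a) and (4) to the remainders in (15) and (17). The weighted average of $(y-y^\circ)r'$ is then at most
$$C\big[\bar\sigma^2+\Gamma(2\bar\sigma)+\gamma\bar\sigma+\varepsilon^2\big]\|\theta\|\le CL^4(\lambda+\sigma^2)\|\theta\|=o(\delta)\|\theta\|.$$
Here we used $\bar\sigma\sqrt{L/N}\le\bar\sigma\sqrt{L/M}$. Optimality now gives $0\ge c\delta\|\theta\|-C\delta^2$. Hence $\operatorname{err}\le C\delta$. $\square$

## Appendix E. Proof of Theorem 3

### E.1 Reduction to Ranks

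We use a Ramsey argument of the kind found in [20,21]. For all $n\ge N$ and $\eta>0$, there is a random set $H=\{h_1<\dots<h_n\}\subset\mathbb N$ with the following property. The laws of its subsets $H_I$, over all index sets $I$ of size $N$, are within $\eta$ of each other in total variation.

To see this, restrict to subsets of $\{1,\dots,n'\}$ and apply the minimax theorem. It suffices, for any $[0,1]$-valued functions $\phi_{II'}$ of $N$-sets, to find $H$ with
$$\sum_{I,I'}\big(\phi_{II'}(H_I)-\phi_{II'}(H_{I'})\big)\le\eta .$$
Color the $N$-sets by finely rounded values of all $\phi_{II'}$. The number of colors does not depend on $n'$. For large $n'$, Ramsey's theorem provides a monochromatic $H$, which has the required property.

Now choose separated bounded intervals $I_1<\dots<I_n$ so that, with probability arbitrarily close to one, the inputs of each channel fall in distinct intervals. Independently for each channel, set
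$$g(u)=h_k+U_k+\eta'(u-\min I_k)\qquad(u\in I_k),$$
where the $U_k$ are independent and uniform on $[0,1/2]$, and $\eta'>0$ is tiny. Extend $g$ to a smooth strictly increasing function.

Given such inputs, the law of the sorted outputs is arbitrarily close to a fixed law. Under this prior, $X$ can thus be simulated from $R(X)$ to within total variation $0.1$, jointly with $A$ and the $z_i$. It remains to show that randomized estimators based on $R(X)$ and $A$ have $\mathbb P(\operatorname{err}<c\lambda)\le0.4$.

### E.2 Locating One Sample

Reveal $A$ and all $z_j,e_{mj}$ with $j\ne1$. Channel $m$ then reports which gap between the other $N-1$ noisy values contains $w_m^\top z_1+e_{m1}$. Each of those values has a bounded density. We bound the change in total variation when $z_1$ is shifted by $h$. Coupling the noise gives the bound $CMN|h|$.

For $\sigma>0$, let $\xi$ be standard normal, and let $q$ be the distance from a location $u$ to the nearest of the other values. The Fisher information about $u$ in the gap containing $u+\sigma\xi$ is
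$$\sigma^{-2}\,\mathbb E\big(\mathbb E[\xi\mid\text{gap}]\big)^2\le\sigma^{-2}\,\mathbb E\big[\xi^21\{\sigma|\xi|\ge q\}\big].$$
The inequality holds because $\xi1\{\sigma|\xi|<q\}$ has mean zero and is supported in a single gap. Averaging over the other values bounds the information by $C\sigma^{-2}\min(1,N\sigma)$.

Given the revealed variables, information adds over channels. Total variation is at most the integral of its square root along the shift. Altogether, the change is at most
$$C|h|\min\big(MN,\ \sqrt{MN/\sigma},\ \sqrt M/\sigma\big)\le C|h|/\lambda .$$
The law of $z_1$ itself changes by at most $C|h|\le C|h|/\lambda$. Hence every predictor $\tilde z$ of $z_1$ satisfies
$$\mathbb P(|\tilde z-z_1-h|\le s)\ge\mathbb P(|\tilde z-z_1|\le s)-C|h|/\lambda .$$
Take $k$ collinear shifts spaced $3s$ apart. The events on the left are disjoint, so
$$\mathbb P(|\tilde z-z_1|\le s)\le1/k+Cks/\lambda.\tag{18}$$

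### E.3 Removing the Affine Map

Suppose that $\min_T\operatorname{av}_i|T\hat z_i-z_i|<s_0$ with probability greater than $0.4$. Draw $K+1$ distinct indices at random. By Markov's inequality, with probability at least $0.2$ all their residuals are at most $2(K+1)s_0$.

The corresponding vectors $(1,\hat z_i)\in\mathbb R^K$ are linearly dependent. Solve a dependence for the index with the largest coefficient. This writes one $\hat z_i$ as an affine combination of the other $K$, with coefficients of modulus at most one that depend only on the estimate. The same combination of the true points predicts $z_i$ to within $s=2(K+1)^2s_0$.

This predictor uses only information revealed in Section E.2. A union bound over the $K+1$ possible indices and (18) give
$$0.2\le(K+1)(1/k+Cks/\lambda).$$
With $k=10(K+1)$, this forces $s_0\ge c\lambda$. $\square$

## References

[1] Q. Lyu and X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," *IEEE Trans. Signal Process.*, 2021. arXiv:2106.09070.

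[2] B. Yang, X. Fu, N. D. Sidiropoulos, and K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," *IEEE Trans. Signal Process.*, 2020.

[3] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," *NeurIPS*, 2022.

[4] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, 1999.

[5] J. B. Kruskal and R. N. Shepard, "A nonmetric variety of linear factor analysis," *Psychometrika*, 1974.

[6] E. Arias-Castro, "Some theory for ordinal embedding," *Bernoulli*, 2017.

[7] J. S. Ellenberg and L. Jain, "Convergence rates for ordinal embedding," arXiv:1904.12994.

[8] E. Arias-Castro, C. Berenfeld, and D. Kane, "Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding," arXiv:2310.00211.

[9] R. Ganti, L. Balzano, and R. Willett, "Matrix completion under monotonic single index models," *NeurIPS*, 2015.

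[10] C. Cavanagh and R. P. Sherman, "Rank estimators for monotonic index models," *J. Econometrics*, 1998.

[11] V. Srinivasan and A. D. Shocker, "Linear programming techniques for multidimensional analysis of preferences," *Psychometrika*, 1973.

[12] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, 1981.

[13] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[14] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, 2005.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

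[19] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *J. Roy. Statist. Soc. B*, 1977.

[20] S. Moran, M. Snir, and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *J. ACM*, 1985.

[21] N. Gravin, E. Sun, and Z. G. Tang, "Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity," *FOCS*, 2023.
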